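# Tracking Bounds for Real-Time Optimal Power Flow with Estimated Hessians

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tang, Dvijotham and Low proved that one quasi-Newton step per period tracks a time-varying optimal power flow solution if the Hessian estimates have relative error $\epsilon<1/\sqrt\kappa$, where $\kappa$ is their condition number. In this paper, we show that a regularized step, which uses $\epsilon$ and an upper bound on the estimates, tracks for every $\epsilon<1$ with a bound that is strictly smaller when $\kappa>1$. When the dimension exceeds the horizon, no deterministic method that uses the same data has a better guarantee. We then replace the accuracy condition by local strong convexity, known bounds on the Hessians and their variation, and bounded drift of slightly tilted solutions. Under these assumptions, a symmetric rank-one method with two gradients per period has average error of second order in the sampling period. For quadratic costs with slowly varying Hessians, its long-run bound is asymptotically optimal, including the constant.**

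***Index Terms*—Optimal power flow, time-varying optimization, quasi-Newton method, lower bounds.**

## I. Introduction

Real-time optimal power flow (OPF) algorithms follow changing loads and generation by applying one optimization step in each period. Since penalized OPF problems can be badly conditioned, Tang, Dvijotham and Low [1] proposed to use a quasi-Newton step. Their main theorem bounds the average tracking error, provided that the relative error $\epsilon$ of the Hessian estimates is below $1/\sqrt\kappa$, where $\kappa$ is the condition number of the estimates. This threshold is most restrictive on the problems that motivate the method. Moreover, [1] does not show that any Hessian update meets it.

Several lines of work are related. Reference [2] gave tracking guarantees for a first-order OPF controller; [3] proved upper and lower bounds, proportional to the drift of the optimizer, for first-order methods; [4] developed first- and second-order running algorithms for nonconvex problems; [5]–[7] analyzed Newton-type tracking, which reaches second or higher order in the sampling period but evaluates exact Hessians; [8] treated time-varying preconditioners with condition number close to one, and met this restriction by regularizing the Hessian; [9] tracked a drifting diagonal metric from secant pairs under a coordinate coverage assumption. For static problems, [10] estimated the Hessian by online learning; [11], [12] inflated the estimate to keep it above the Hessian; [13] combined this idea with the symmetric rank-one (SR1) update, cubic regularization, restarts and a trace potential.

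In this paper, we improve the theorem of [1] in two ways. First, under the same accuracy condition, a suitable regularization reduces the contraction factor from $\epsilon\sqrt\kappa$ to $\epsilon\sqrt\kappa/\sqrt{1+\epsilon^2(\kappa-1)}$, which is below one for every $\epsilon<1$. This factor is optimal among deterministic methods with the same data, when the dimension exceeds the horizon. Second, we dispense with the accuracy condition for smooth, locally strongly convex problems with known Hessian bounds, whose solutions drift by at most $\delta$ per period even after a small linear tilt. An SR1 method then has average error of second order in the sampling period. It makes no probing moves and needs no assumption on the directions of its steps. For quadratic costs in dimension $d$, with strong convexity $\mu$ and Hessian drift $\omega$, its long-run average error is at most $d\omega\delta/\mu$ when the subproblems are solved exactly. A lower bound, valid also for randomized methods, matches this as $\omega\to0$. To our knowledge these bounds are new. The lower bounds concern the class of problems defined below, and not a particular network.

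## II. Model and Formulation

### A. Network Model

We adopt the model of [1]. In a network with $n+1$ buses, the controllable vector $x\in\mathbb R^d$, $d=2n+1$, consists of the slack bus voltage and the injections at the other buses. The power flow equations determine the remaining variables, whose limits are enforced by penalties. The problem in period $t$ is

$$\min_{x\in\mathcal X_t} f_t(x),\tag{1}$$

where $\mathcal X_t$ is compact and convex, and $f_t$ is continuously differentiable on an open set $\mathcal U$ and possibly nonconvex. We use no other structure, so $d$ may be any positive integer.

Reference [1] measures errors in the norm $\|x\|_W=(x^TWx)^{1/2}$ of a positive definite matrix $W$. We change variables from $x$ to $W^{1/2}x$, so that this becomes the Euclidean norm $\|\cdot\|$. Boxes remain boxes when $W$ is diagonal. For matrices, $\|\cdot\|$ is the spectral norm.

### B. Problem Formulation

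Let $x_0^*,\dots,x_T^*$ be local minimizers of (1), and let $\hat x_0=x_0^*$. In period $t$ the controller learns $\mathcal X_t$, measures the state $x_t^0$ and the gradient $g_t=\nabla f_t(x_t^0)$, and chooses a setpoint $\hat x_t\in\mathcal X_t$. As in [1], these points are assumed to lie in $\mathcal U$. A quasi-Newton step with a positive definite matrix $B$ solves

$$\min_{x\in\mathcal X_t}\ g_t^T(x-x_t^0)+\tfrac12(x-x_t^0)^TB(x-x_t^0).\tag{2}$$

The tracking error, the actuation discrepancy and the drift are

$$E_t=\|\hat x_t-x_t^*\|,\qquad a_t=\|x_t^0-\hat x_{t-1}\|,\qquad \delta_t=\|x_t^*-x_{t-1}^*\|+a_t .$$

Averages over $t=1,\dots,T$ are written $\bar E$, $\bar\delta$, and so on.

Suppose that estimates $B_t$ are available with $\lambda_mI\preceq B_t\preceq\lambda_MI$, $\lambda_m>0$, and put $\kappa=\lambda_M/\lambda_m$. With $z_t=x_t^*-x_t^0$, the accuracy condition of [1] is

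$$\big\|B_t^{-1}\big(\nabla f_t(x_t^*)-g_t\big)-z_t\big\|_{B_t}\le\epsilon\|z_t\|_{B_t},\qquad t=1,\dots,T.\tag{3}$$

Theorem 1 of [1] states that if $\epsilon\sqrt\kappa<1$ and $\hat x_t$ is within $\eta$ of the solution of (2) with $B=B_t$, then

$$\bar E\le\frac{\epsilon\sqrt\kappa}{1-\epsilon\sqrt\kappa}\,\bar\delta+\frac{\sqrt\kappa}{1-\epsilon\sqrt\kappa}\,\eta .\tag{4}$$

There, $a_t$ is replaced by its upper bound $\sigma\Delta_W(t)+e_W$. The same replacement can be made below.

## III. A Regularized Real-Time OPF Algorithm

### A. Algorithm

**Algorithm 1** (inputs $\epsilon,\lambda_M$). For each $t$,

1) Measure $x_t^0$, $g_t$ and $\mathcal X_t$, and obtain $B_t$.
2) Form $\tilde B_t=(1-\epsilon^2)B_t+\epsilon^2\lambda_MI$.
3) Apply a setpoint $\hat x_t$ within $\eta$ of the solution of (2) with $B=\tilde B_t$.

This is a regularization of Levenberg–Marquardt type [14], also used for online problems in [8]. What matters here is the choice of the two weights.

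### B. Tracking Performance

*Theorem 1:* Suppose (3) holds along the run of Algorithm 1 for some $0<\epsilon<1$, and define

$$\rho=\frac{\epsilon\sqrt\kappa}{\sqrt{1+\epsilon^2(\kappa-1)}}<1.\tag{5}$$

Then $E_t\le\rho(E_{t-1}+\delta_t)+\eta$ for every $t$, and

$$\bar E\le\frac{\rho}{1-\rho}\,\bar\delta+\frac{\eta}{1-\rho}.\tag{6}$$

All proofs are given in the Appendices.

No convexity is assumed. When $\kappa>1$, both coefficients in (6) are strictly smaller than those in (4), and they remain finite after (4) has ceased to apply. For example, with $\kappa=10^4$ and $\epsilon=0.009$, the coefficient of $\bar\delta$ falls from $9$ to about $2.02$. With $\epsilon=0.02$, (4) gives nothing and the coefficient in (6) is about $8.5$. Section V shows that the unmodified step can be unstable in this range.

The next theorem shows that $\rho$ cannot be lowered, even by using the whole history.

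*Theorem 2:* Fix $0<\epsilon<1$, $0<\lambda_m\le\lambda_M$, $d\ge T+1$, and numbers $\delta_1>0$, $\delta_2,\dots,\delta_T\ge0$. Define $\ell_0=0$ and $\ell_t=\rho(\ell_{t-1}+\delta_t)$. Consider any deterministic controller whose choice in period $t$ depends only on $(\mathcal X_j,x_j^0,g_j,B_j)$, $j\le t$. There are strongly convex quadratics on a fixed box, and matrices $\lambda_mI\preceq B_t\preceq\lambda_MI$, such that $x_t^0=\hat x_{t-1}$, the drifts equal $\delta_t$, condition (3) holds, and

$$E_t\ge\ell_t,\qquad t=1,\dots,T.$$

With $\eta=0$, Theorem 1 gives $E_t\le\ell_t$. Algorithm 1 is therefore minimax optimal in this class, at every time and for every such drift sequence.

## IV. An Implementation Without the Accuracy Condition

Condition (3) involves the unknown optimizer and must hold in every period. A secant update, however, sees curvature only along its own steps, and it may go for a long time without visiting a given direction. We now bound the average error without assuming anything about the quality of the estimates. Like the implementation in [1], the method evaluates a second gradient at $\hat x_t$ after choosing the setpoint.

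### A. Assumptions

Let $\mathcal N_t\subset\mathcal U$ be the closed ball of radius $R$ around $x_t^*$. Nothing is assumed about $f_t$ outside this ball.

**(A1)** On $\mathcal N_t$, $f_t$ is twice differentiable, $\mu I\preceq\nabla^2f_t\preceq LI$ with $\mu>0$, and $\nabla^2f_t$ is $M$-Lipschitz.

**(A2)** On $\mathcal N_t\cap\mathcal N_{t-1}$, we have $\nabla^2f_t\preceq\nabla^2f_{t-1}+\omega_tI$, where $\omega_t\ge0$.

Following the notion of tilt stability [15], define

$$\xi_t(u)=\arg\min\{f_t(x)-u^Tx:\ x\in\mathcal X_t\cap\mathcal N_t\}.$$

By (A1), $\xi_t$ is $1/\mu$-Lipschitz and $\xi_t(0)=x_t^*$.

**(A3)** For all $t\ge1$ and $\|u\|\le u_{\max}$, we have $\|\xi_t(u)-\xi_{t-1}(u)\|+a_t\le\delta$.

At $u=0$, (A3) says that $\delta_t\le\delta$. For boxes, it can be checked from the problem data, without strict complementarity.

*Lemma 1:* Assume (A1) and let the sets $\mathcal X_t$ be boxes. For each coordinate, take the larger of the absolute changes in its two bounds from $t-1$ to $t$, and let $b_t$ be the norm of the resulting vector. Let $\gamma_t$ be the maximum of $\|\nabla f_t-\nabla f_{t-1}\|$ on $\mathcal N_t\cap\mathcal N_{t-1}$. If $b_t$, $\|x_t^*-x_{t-1}^*\|$ and $\|u\|/\mu$ are at most $R/3$, then

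$$\|\xi_t(u)-\xi_{t-1}(u)\|\le b_t+(\gamma_t+Lb_t)/\mu .$$

### B. The SR1 Method

**Algorithm 2** (inputs $L$, $M$, $\omega_t$, and a tolerance $\mu\eta$). Set $A_0=LI$. For each $t$,

1) Measure $x_t^0$, $g_t$ and $\mathcal X_t$. Set $C_t=A_{t-1}+(\omega_t+Ma_t)I$. If $\operatorname{tr}C_t>dL$, replace $C_t$ by $LI$.
2) Find and apply $\hat x_t\in\mathcal X_t$ with the following property. With
$$s_t=\hat x_t-x_t^0,\qquad B_t=C_t+\tfrac M2\|s_t\|I,$$
the point $\hat x_t$ solves (2) with $B=B_t$ and with $g_t$ replaced by $g_t-\zeta_t$, for some $\|\zeta_t\|\le\mu\eta$.
3) Evaluate $\nabla f_t(\hat x_t)$, and set $r_t=B_ts_t-(\nabla f_t(\hat x_t)-g_t)$ and
$$A_t=B_t-\frac{r_tr_t^T}{r_t^Ts_t}+\tfrac M2\|s_t\|I,$$
omitting the fraction if $r_t=0$.

Step 2 is satisfied, with $\zeta_t=0$, by minimizing the cubic model [16] $g_t^Ts+\frac12s^TC_ts+\frac M6\|s\|^3$ over $x_t^0+s\in\mathcal X_t$. This is a convex program that requires no further measurements. Steps 1 and 3 cost $O(d^2)$ operations.

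The inflated SR1 update, the restart and the trace estimate used in our proof are adapted from the static methods in [12], [13]. The new part of the analysis is an inequality that converts the decrease of the trace into a tracking bound while the costs and the constraints move.

### C. Tracking Performance

*Theorem 3:* Assume (A1)–(A3) with $\delta>0$ and $0\le\eta\le\delta$. Define

$$k=1+\frac{d(L-\mu)}{\mu}+\frac{M\delta}{\mu}+\Big(\frac{M\delta}{\mu}\Big)^2+\frac{4\eta}{\delta},$$

and suppose that $R\ge2k^2\delta$ and $u_{\max}\ge(k-1)k^4\mu\delta$. Then Algorithm 2 is well defined, $E_t\le(k-1)\delta$ for all $t$, and

$$\bar E\le\left[\frac{d(\bar\omega+2M\delta)}{\mu}+\Big(\frac{dM\delta}{\mu}\Big)^2+\frac{d(L-\mu)}{\mu T}\right]\delta+4\eta .\tag{7}$$

The bracket in (7) consists of

1) the variation of the Hessian per period, in time and in space, relative to $\mu/d$;
2) a term of higher order in $\delta$;
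3) the cost of the initial estimate, which vanishes as $T\to\infty$.

There is no threshold on $\bar\omega$, and occasional large values of $\omega_t$ are allowed. The ratio $L/\mu$ does not appear in the long-run bound. It does affect the size of the neighborhoods on which the assumptions must hold.

*Corollary 1:* Suppose the problems are sampled with period $h$, the sets $\mathcal X_t$ are boxes, and (A1) holds with constants independent of $h$. Suppose (A2) holds, $\|x_t^*-x_{t-1}^*\|\le R/3$, and $b_t,\gamma_t,\omega_t,a_t=O(h)$ uniformly in $t$. If $\eta=O(h^2)$, then for all sufficiently small $h$,

$$\bar E=O(h^2+h/T).$$

On a fixed time interval, $T$ is of order $1/h$ and the average error is $O(h^2)$. This is the order attained by one exact Newton step per period.

For $M=\eta=0$ and $\omega_t=\omega$, the long-run bound in (7) is $d\omega\delta/\mu$. The factor $d$ and the constant are both necessary.

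*Theorem 4:* Fix $d\ge2$, $\mu,\delta>0$ and $0<\theta<1$, and let $\omega>0$ be sufficiently small in terms of these. Consider any $T$ and any controller, possibly randomized, that in period $t$ knows $(\mathcal X_j,x_j^0,g_j)$ for $j\le t$, and knows $\nabla f_j$ on all of $\mathcal X_j$ for $j<t$. There are quadratic costs, boxes $\mathcal X_t$ and states $x_t^0\in\mathcal X_{t-1}$ that satisfy (A1)–(A3) for all $R$ and $u_{\max}$, with $M=0$, $\omega_t=\omega$ and $L\le(1+\theta)\mu$, for which

$$\mathbb E\,\bar E\ge(1-\theta)\,\frac{d\omega\delta}{\mu}.$$

The construction uses boxes in which some coordinates are fixed, as they are for uncontrollable loads. The measured state lags the feasible set by one period, which the model of [1] permits. We do not claim that the terms in (7) involving $M$ have optimal constants.

## V. Examples

Two exact examples in $\mathbb R^2$ show why the method of [1] has to be modified. In both, $x_t^0=\hat x_{t-1}$, the feasible set is a large box, and $P=\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

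*The unmodified step.* Let $B_t$ alternate between $\operatorname{diag}(\kappa,1)$ and $\operatorname{diag}(1,\kappa)$, and let $f_t$ be quadratic with Hessian $H_t=B_t-\epsilon\sqrt\kappa P$. Since $B_t^{-1/2}H_tB_t^{-1/2}=I-\epsilon P$, condition (3) holds. The step with $B=B_t$ multiplies the error by $\epsilon\sqrt\kappa B_t^{-1}P$. This maps the coordinate vector $e_1$ to $\epsilon\sqrt\kappa\,e_2$, and in the next period $e_2$ to $\epsilon\sqrt\kappa\,e_1$. If $\epsilon\sqrt\kappa>1$, one small displacement of the optimizer along $e_1$ thus grows geometrically until the constraints intervene.

*The BFGS update.* Let $Q_t$ be the rotation by the angle $2\psi t$, where $\psi>0$ is small, and define

$$s_t=Q_te_1,\qquad w_t=Q_t(\sin\psi,\cos\psi)^T,\qquad B_t=I+w_tw_t^T,$$

$$H_t=(1+\sin^2\psi)I-\sin\psi\cos\psi\;Q_tPQ_t^T .$$

Let $f_t$ be quadratic with Hessian $H_t$ and gradient $-B_ts_t$ at the point $s_1+\dots+s_{t-1}$; these points are bounded. Let $f_0$ have Hessian $H_0$ and minimizer $0$.

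Since $w_{t+1}=Q_t(-\sin\psi,\cos\psi)^T$, we have $B_{t+1}s_t=H_ts_t$ and $s_t^TH_ts_t=s_t^TB_ts_t$. The BFGS update of $B_t$ with the pair $(s_t,H_ts_t)$ maps $s_t$ to $H_ts_t$, and has determinant $\det B_t\cdot s_t^TH_ts_t/s_t^TB_ts_t=2$ [14]. These two properties determine a symmetric $2\times2$ matrix, so the update equals $B_{t+1}$. Hence BFGS with unit steps, started from $B_1$, takes the steps $s_t$. Direct computation gives

$$\omega:=\|H_t-H_{t-1}\|=\sin^22\psi,\qquad\|\nabla f_t(\hat x_t)\|=\|(B_{t+1}-B_t)s_t\|=\sqrt\omega .$$

As $\psi\to0$ we have $H_t\to I$ uniformly in $t$, so the error of BFGS is $(1+o(1))\sqrt\omega$ in every period.

On the other hand, $\xi_t(u)=x_t^*+H_t^{-1}u$ for bounded $u$ and large $R$. Theorem 3 therefore applies with $\mu=1-o(1)$, $L=2$, $M=0$ and $\delta=1+o(1)$. With $\eta=0$, Algorithm 2 has long-run average error at most $(2+o(1))\omega$ on the same problems.

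## VI. Conclusion and Future Directions

We showed that, under the accuracy condition of [1], a regularized step tracks for every $\epsilon<1$, and that its guarantee is optimal among deterministic methods with the same data in high dimension. Under (A1)–(A3), an SR1 method needs no accuracy condition, and its long-run bound is asymptotically optimal for quadratic costs with slowly varying Hessians.

Several issues remain. Theorem 3 complements Theorem 1 and does not contain it, since it uses the largest drift rather than the average drift, and needs local strong convexity. Its Lipschitz Hessian assumption admits penalties $\max\{0,x\}^p$ with $p\ge3$, but not the exponent $2.5$ used in the simulations of [1]. Algorithm 2 also needs exact gradients, known bounds $L$, $M$ and $\omega_t$, and $O(d^2)$ memory. Adaptive and limited-memory versions, and tests on network data, are left for future work.

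## Appendix A: Proof of Theorem 1

Fix $t$ and omit it from the notation. Let $\tilde x$ be the exact solution of (2) with the matrix $\tilde B$, and put $p=x^*-\tilde x$, so that $\tilde x-x^0=z-p$. By (3),

$$\nabla f(x^*)-g=B(z-q)\quad\text{for some } q \text{ with }\|q\|_B\le\epsilon\|z\|_B .$$

The first-order conditions at $\tilde x$ and $x^*$ give

$$(g+\tilde B(z-p))^Tp\ge0,\qquad\nabla f(x^*)^Tp\le0 .$$

Write $\tilde B=B+\epsilon^2D$, where $D=\lambda_MI-B\succeq0$. Subtracting the two inequalities and applying the Cauchy–Schwarz inequality twice, we get

$$\begin{aligned}\|p\|_{\tilde B}^2&\le\epsilon^2p^TDz+p^TBq\\&\le(\epsilon\|p\|_D)(\epsilon\|z\|_D)+\|p\|_B\,(\epsilon\|z\|_B)\\&\le\epsilon\big(\epsilon^2\|p\|_D^2+\|p\|_B^2\big)^{1/2}\big(\|z\|_D^2+\|z\|_B^2\big)^{1/2}\\&=\epsilon\sqrt{\lambda_M}\,\|p\|_{\tilde B}\|z\| .\end{aligned}$$

Since $\tilde B\succeq((1-\epsilon^2)\lambda_m+\epsilon^2\lambda_M)I$, it follows that $\|p\|\le\rho\|z\|$. Now $\|z_t\|\le E_{t-1}+\delta_t$ and $E_t\le\|p\|+\eta$, which proves the recursion. Summing it and using $E_0=0$ gives (6). ∎

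## Appendix B: Proof of Theorem 2

We use a resisting oracle [17]: we first generate the data, and then find costs consistent with them. Let $\mathcal X_t$ be a fixed box whose interior contains the ball of radius $\sum_t\delta_t$ around $0$. Put $\hat x_0=c_0=0$ and $V_0=\mathbb R^d$.

For $t=1,\dots,T+1$, let $o_t=\hat x_{t-1}-c_{t-1}$. Choose a unit vector $v_t\in V_{t-1}$ such that the orthogonal projection of $o_t$ onto $V_{t-1}$ is a nonpositive multiple of $v_t$. This is possible because $d\ge T+1$. Set $V_t=V_{t-1}\cap v_t^\perp$, so that $o_t\perp V_t$. For $t\le T$, also set

$$c_t=c_{t-1}+\sqrt{1-\rho^2}\,(\ell_{t-1}+\delta_t)v_t,\qquad w_t=c_t-\hat x_{t-1}.$$

Then $w_t\perp V_t$, and

$$\|w_t\|\ge w_t^Tv_t\ge\frac{\sqrt{1-\rho^2}}{\rho}\,\ell_t=\frac{\sqrt{1-\epsilon^2}}{\epsilon\sqrt\kappa}\,\ell_t>0.\tag{8}$$

Let $B_t$ have eigenvalue $\lambda_M$ along $w_t$ and $\lambda_m$ on $w_t^\perp$. Report $B_t$ and $g_t=-B_tw_t$ to the controller, which returns $\hat x_t$.

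After the run, define unit vectors $\nu_t\in V_t$ backwards by

$$\nu_T=v_{T+1},\qquad\nu_{t-1}=\sqrt{1-\rho^2}\,v_t+\rho\nu_t,$$

and put $x_t^*=c_t+\ell_t\nu_t$. Substitution gives $x_0^*=0$ and $x_t^*-x_{t-1}^*=\delta_t\nu_{t-1}$, so the drifts are as prescribed and $x_t^*$ is interior to the box. Since $o_{t+1}^T\nu_t\le0$, we have

$$E_t=\|o_{t+1}-\ell_t\nu_t\|\ge\ell_t .$$

It remains to construct $f_t$. We have $z_t=w_t+\ell_t\nu_t$ with $\nu_t\perp w_t$, so (8) implies

$$\|z_t-w_t\|_{B_t}^2=\lambda_m\ell_t^2\le\epsilon^2\big(\lambda_M\|w_t\|^2+\lambda_m\ell_t^2\big)=\epsilon^2\|z_t\|_{B_t}^2.\tag{9}$$

Hence a multiple $S_t$ of a reflection, symmetric and with $\|S_t\|\le\epsilon$, maps $B_t^{1/2}z_t$ to $B_t^{1/2}(z_t-w_t)$. The matrix $H_t=B_t^{1/2}(I-S_t)B_t^{1/2}$ is positive definite and satisfies $H_tz_t=B_tw_t$.

Take $f_0(x)=\frac12\|x\|^2$ and $f_t(x)=\frac12\|x-x_t^*\|_{H_t}^2$. Then $\nabla f_t(x_t^0)=-B_tw_t=g_t$, so the deterministic controller reproduces the run above. Condition (3) is exactly (9). ∎

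## Appendix C: Proof of Theorem 3

By rescaling $x$ and the costs, we may assume $\mu=\delta=1$. Put $\Lambda=d(L-1)$, so that $k=1+\Lambda+M+M^2+4\eta$ and $\eta\le1$. Let $G_t=f_t(\hat x_t)-f_t(x_t^*)$. We prove by induction that

$$\hat x_t\in\mathcal X_t\cap\mathcal N_t,\qquad A_t\succeq\nabla^2f_t(\hat x_t),\qquad G_t\le\tfrac12(k-1)^2.\tag{10}$$

Strong convexity gives $\frac12E_t^2\le G_t$, so (10) implies $E_t\le k-1$. Clearly (10) holds at $t=0$. Assume it holds at $t-1$. We omit the index $t$ on $g,s,r,\zeta,z,B$ and $C$.

*Step 1: the iterates stay in $\mathcal N_t$.* Since $\delta_t\le1$, both $\hat x_{t-1}$ and $x_t^0$ are within $k$ of $x_t^*$, and so lie in $\mathcal N_t$. By (A1), (A2) and (10),

$$\nabla^2f_t(x_t^0)\preceq\nabla^2f_t(\hat x_{t-1})+Ma_tI\preceq A_{t-1}+(\omega_t+Ma_t)I .$$

Thus $C\succeq\nabla^2f_t(x_t^0)\succeq I$, with or without a restart. Since $\operatorname{tr}C\le dL$, we also have $C\preceq(1+\Lambda)I$.

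Let $K$ be the average of $\nabla^2f_t$ on the segment from $x_t^0$ to $x_t^*$. Then $\nabla f_t(x_t^*)-g=Kz$ and $\|C-K\|\le\Lambda$. With $p=x_t^*-\hat x_t=z-s$, the first-order conditions at $\hat x_t$ and $x_t^*$ give

$$(Bs-Kz-\zeta)^Tp\ge0 .$$

If $\|s\|\ge\|z\|$, then $s^Tp\le0$, and this inequality remains true with $C$ in place of $B$. It then reads $p^TCp\le p^T((C-K)z-\zeta)$, whence $\|p\|\le\Lambda k+\eta$ and $\|s\|\le(1+\Lambda)k+\eta\le k^2$. Otherwise $\|s\|<\|z\|\le k$. In both cases $\|s\|\le k^2$ and $\|p\|\le2k^2\le R$, so $\hat x_t\in\mathcal N_t$.

*Step 2: the matrix update.* Let $J$ be the average of $\nabla^2f_t$ on the segment from $x_t^0$ to $\hat x_t$. It differs from the Hessian at either endpoint by at most $\frac M2\|s\|$. Hence $D=B-J$ satisfies

$$0\preceq D\preceq(\Lambda+M\|s\|)I,\qquad r=Ds .$$

If $r\ne0$, then $r^Ts>0$, and $D-rr^T/(r^Ts)\succeq0$ by the Cauchy–Schwarz inequality. Therefore, whether or not $r=0$, the update is well defined and

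$$A_t\succeq J+\tfrac M2\|s\|I\succeq\nabla^2f_t(\hat x_t).$$

Put $\tau_t=\|r\|^2/(r^Ts)$, with $\tau_t=0$ if $r=0$. Then

$$\tau_t\le\Lambda+M\|s\|,\qquad r^Ts\ge2\|r\|-\tau_t.\tag{11}$$

The first inequality follows from $D^2\preceq\|D\|D$, and the second from $r^Ts\cdot\tau_t=\|r\|^2$ and the arithmetic–geometric mean inequality. Since a restart only lowers the trace, we also have

$$\tau_t\le\operatorname{tr}A_{t-1}-\operatorname{tr}A_t+d(\omega_t+Ma_t+M\|s\|).\tag{12}$$

*Step 3: the setpoint solves a tilted problem.* Let $u_t=\zeta-r$. By Step 2 of the algorithm, the vector

$$u_t-\nabla f_t(\hat x_t)=\zeta-g-Bs$$

is an outward normal to $\mathcal X_t$ at $\hat x_t$. Hence $\hat x_t=\xi_t(u_t)$. Strong convexity gives $E_t\le\|u_t\|$ and $G_t\le\|u_t\|E_t-\frac12E_t^2$, so

$$E_t\le\|u_t\|,\qquad G_t\le\tfrac12\|u_t\|^2.\tag{13}$$

Moreover, $\|u_t\|\le(\Lambda+Mk^2)k^2+\eta\le(k-1)k^4\le u_{\max}$, so (A3) applies on the segment from $0$ to $u_t$.

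*Step 4: the main inequality.* Define the normalized conjugate

$$\varphi_t(u)=\max_{x\in\mathcal X_t\cap\mathcal N_t}\{u^Tx-f_t(x)+f_t(x_t^*)\}.$$

The maximizer is unique, so $\nabla\varphi_t=\xi_t$. Also $\varphi_t(0)=0$. By (A3),

$$\varphi_{t-1}(u_t)-\varphi_t(u_t)=\int_0^1u_t^T\big(\xi_{t-1}(\alpha u_t)-\xi_t(\alpha u_t)\big)\,d\alpha\le(1-a_t)\|u_t\|.\tag{14}$$

Let $v_t=\|\xi_{t-1}(u_t)-\hat x_{t-1}\|$. Then (A3) and $\hat x_t=\xi_t(u_t)$ give $\|s\|\le1+v_t$. By Step 3 and strong convexity, respectively,

$$\varphi_t(u_t)=u_t^T\hat x_t-G_t,\qquad\varphi_{t-1}(u_t)\ge u_t^T\hat x_{t-1}-G_{t-1}+\tfrac12v_t^2 .$$

We substitute these in (14). The vector $\hat x_t-\hat x_{t-1}-s$ has norm $a_t$, so

$$-u_t^Ts+\tfrac12v_t^2\le G_{t-1}-G_t+\|u_t\| .$$

On the other hand, (11) and $\|r\|\ge\|u_t\|-\eta$ give

$$-u_t^Ts=r^Ts-\zeta^Ts\ge2\|u_t\|-\tau_t-\eta(3+v_t).$$

Together these yield

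$$\|u_t\|\le G_{t-1}-G_t+\tau_t+\eta(3+v_t)-\tfrac12v_t^2.\tag{15}$$

*Step 5: closing the induction.* If $G_t\le G_{t-1}$, there is nothing left to prove. Otherwise (11), (15) and $\|s\|\le1+v_t$ give

$$\begin{aligned}\|u_t\|&\le\Lambda+M+3\eta+(M+\eta)v_t-\tfrac12v_t^2\\&\le\Lambda+M+3\eta+\tfrac12(M+\eta)^2\le k-1 .\end{aligned}$$

Then (13) completes the proof of (10).

*Step 6: summation.* We insert (12) in (15) and sum over $t$. We have $G_0=0\le G_T$, $\operatorname{tr}A_0-\operatorname{tr}A_T\le\Lambda$, and $a_t+\|s_t\|\le2+v_t$. Therefore

$$\begin{aligned}\sum_{t=1}^TE_t&\le\Lambda+\sum_{t=1}^T\Big[d(\omega_t+2M)+3\eta+(dM+\eta)v_t-\tfrac12v_t^2\Big]\\&\le\Lambda+T\Big[d(\bar\omega+2M)+3\eta+\tfrac12(dM+\eta)^2\Big]\\&\le\Lambda+T\big[d(\bar\omega+2M)+d^2M^2+4\eta\big].\end{aligned}$$

Dividing by $T$ and undoing the scaling gives (7). ∎

## Appendix D: Proofs of Lemma 1 and Corollary 1

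The point $x=\xi_{t-1}(u)$ is within $R/3$ of $x_{t-1}^*$, so it is interior to $\mathcal N_{t-1}$. Hence $\nu=u-\nabla f_{t-1}(x)$ is an outward normal to $\mathcal X_{t-1}$ at $x$.

Define $x'\in\mathcal X_t$ coordinatewise. Take the new upper bound if $\nu_i>0$, the new lower bound if $\nu_i<0$, and the projection of $x_i$ onto the new interval if $\nu_i=0$. Then $\|x'-x\|\le b_t$, both points lie in $\mathcal N_t$, and $\nu$ is an outward normal to $\mathcal X_t$ at $x'$. Thus $x'=\xi_t(u')$ with $u'=\nu+\nabla f_t(x')$, and $\|u'-u\|\le\gamma_t+Lb_t$. The lemma follows because $\xi_t$ is $1/\mu$-Lipschitz.

For the corollary, take $u_{\max}=\mu R/3$. For small $h$, the lemma gives (A3) with $\delta$ equal to a constant times $h$. Then $\eta\le\delta$ and $k$ is bounded, so the conditions of Theorem 3 hold for small $h$, and (7) gives the claim. ∎

## Appendix E: Proof of Theorem 4

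Scale the costs so that $\mu=1$. Fix an integer $m\ge2$, and put $L=1+md\omega$ and $w=1-1/L$.

Let $i(t)\in\{1,\dots,d\}$ be congruent to $t$ modulo $d$. For each coordinate $i$, run an independent random walk $Z$ on $\{0,\dots,m\}$ at the times $i-d,\ i,\ i+d,\dots$. The walk moves by $\pm1$ with equal probability, and stays in place if the move would leave the range. Start it from the uniform distribution, which is stationary.

Set $\chi_i(t)=1+d\omega Z$ at these times, and interpolate linearly between them. Then $H_t=\operatorname{diag}(\chi_1(t),\dots,\chi_d(t))$ satisfies $I\preceq H_t\preceq LI$ and $\|H_t-H_{t-1}\|\le\omega$.

Let $c_0=0$, $\mathcal X_0=\{0\}$ and $f_0(x)=\frac12\|x\|_{H_0}^2$. For $t\ge1$, define

$$c_t=c_{t-1}+e_{i(t)},\qquad x_t^0=c_{t-1},\qquad\mathcal X_t=\{c_{t-1}+\alpha e_{i(t)}:1/L\le\alpha\le1\},$$

$$f_t(x)=\tfrac12\|x-c_{t-1}\|_{H_t}^2-e_{i(t)}^T(x-c_{t-1}).$$

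Then $x_t^*=c_{t-1}+e_{i(t)}/\chi_{i(t)}(t)$. Every point of $\mathcal X_t$ is within $1$ of $c_{t-1}$, and every point of $\mathcal X_{t-1}$ is within $w$ of it. Hence $a_t\le w$, and (A3) holds for all tilts with the drift bound $1+2w$.

The gradient $g_t=-e_{i(t)}$ is deterministic. On $\mathcal X_j$, the gradient of $f_j$ equals $(\alpha\chi_{i(j)}(j)-1)e_{i(j)}$. So $\hat x_t$ depends only on the controller's randomness and on the values of the walks at their times before $t$. Condition on all of these.

With probability $(m-1)/(m+1)$, the walk of coordinate $i(t)$ was not at an endpoint at time $t-d$. In that case $\chi_{i(t)}(t)$ takes two values, $2d\omega$ apart, with equal probability. The two possible optimizers are then at least $2d\omega/L^2$ apart. By the triangle inequality,

$$\mathbb E\,E_t\ge\frac{m-1}{m+1}\cdot\frac{d\omega}{L^2}\qquad\text{for every }t\ge1 .$$

Rescale $x$ so that the drift bound $1+2w$ becomes $\delta$, keeping the Hessians unchanged. We obtain

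$$\mathbb E\,\bar E\ge\frac{m-1}{(m+1)L^2(1+2w)}\;d\omega\delta .$$

Choose $m$ large and then $\omega$ small, so that the fraction is at least $1-\theta$ and $L\le1+\theta$. Some realization of the walks attains at least this expected error. ∎

## References

[1] Y. Tang, K. Dvijotham, and S. Low, "Real-time optimal power flow," *IEEE Trans. Smart Grid*, vol. 8, no. 6, 2017.

[2] E. Dall'Anese and A. Simonetto, "Optimal power flow pursuit," *IEEE Trans. Smart Grid*, vol. 9, no. 2, 2018.

[3] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[4] Y. Tang, "Time-varying optimization and its application to power system operation," Ph.D. dissertation, California Institute of Technology, 2019.

[5] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, "An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities," *SIAM J. Control Optim.*, vol. 51, no. 3, 2013.

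[6] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," *IEEE Trans. Signal Process.*, vol. 64, no. 17, 2016.

[7] A. Lesage-Landry, J. A. Taylor, and I. Shames, "Second-order online nonconvex optimization," arXiv:2001.10114, 2020.

[8] T.-J. Chang and S. Shahrampour, "Unconstrained online optimization: Dynamic regret analysis of strongly convex and smooth problems," arXiv:2006.03912, 2020.

[9] X. Li and Y. Yuan, "Error bounds for diagonal metric updates from secant information," arXiv:2612.36227, 2026.

[10] R. Jiang, Q. Jin, and A. Mokhtari, "Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence," arXiv:2302.08580, 2023.

[11] A. Rodomanov and Y. Nesterov, "Greedy quasi-Newton methods with explicit superlinear convergence," *SIAM J. Optim.*, vol. 31, no. 1, 2021.

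[12] H. Ye, D. Lin, Z. Zhang, and X. Chang, "Explicit superlinear convergence rates of the SR1 algorithm," arXiv:2105.07162, 2021.

[13] S. Wang, J. Fadili, and P. Ochs, "Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems," arXiv:2410.11676, 2024.

[14] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

[15] R. A. Poliquin and R. T. Rockafellar, "Tilt stability of a local minimum," *SIAM J. Optim.*, vol. 8, no. 2, 1998.

[16] Y. Nesterov and B. T. Polyak, "Cubic regularization of Newton method and its global performance," *Math. Program.*, vol. 108, 2006.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
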